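# A Bures–Wasserstein approach to the monotonicity and well-posedness of the Riccati equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Riccati equation $P'+A^*P+PA+P\Gamma P=C^*C$ and its algebraic counterpart in a Hilbert space, with $A$ $m$-accretive and $0<g_0I\le \Gamma\le g_1I$. The quadratic term is not monotone for the Hilbert–Schmidt scalar product unless $\Gamma$ is scalar. We prove that the Riccati flow is nevertheless nonexpansive for the Bures–Wasserstein distance if $g_1\le 3g_0$. When $g_0$ and $g_1$ lie in the essential spectrum of $\Gamma$, this condition is also necessary, whatever $A$ and $C$ are. For $g_1<3g_0$, the nonnegative solution of the algebraic equation is a Lipschitz function of $C$ in the Hilbert–Schmidt norm, with constant $2/\sqrt{3g_0-g_1}$. No Lipschitz bound in terms of $g_0,g_1$ alone exists if $g_1\ge 14g_0$. In the Schatten $p$-norm, such a bound exists for scalar $\Gamma$ exactly when $2\le p<\infty$, and the critical value of $g_1/g_0-1$ is then of order $1/p$. An example with a Hardy potential is given.

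## 1 Introduction

In the $H^\infty$-control problem for a system $y'+Ay=B_1w+B_2u$ with observation $Cy$ and performance level $\gamma$, one uses the feedback $u=-B_2^*Py$, where $P\geq 0$ solves

$$A^*P+PA+P\Gamma P=C^*C \tag{1.1}$$

with $\Gamma=B_2B_2^*-\gamma^{-2}B_1B_1^*$. Finite horizon problems and Kalman–Bucy filtering lead to the evolution equation

$$P'+A^*P+PA+P\Gamma P=C^*C,\qquad P(0)=P_0. \tag{1.2}$$

For $\Gamma=I$ these equations can be treated by the theory of monotone operators, because $P\mapsto P^2$ is monotone on the cone of nonnegative Hilbert–Schmidt operators (see [19] and [3, Chapter II]). Marinoschi [14] proposed to extend this method to a general $\Gamma$, including a noncoercive case in which $A\ge0$ and $\Gamma\ge g_0I$.

The extension meets an obstacle. Contrary to Step 2 in the proof of [14, Theorem 2.1], the map $P\mapsto P\Gamma P$ is not monotone for the Hilbert–Schmidt scalar product. Take $\Gamma=\operatorname{diag}(1,2)$, $v=(1,1)^{\top}$, $x=(3,-2)^{\top}$, $P=vv^*$ and $Q=P+\varepsilon xx^*$. Then

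$$\operatorname{tr}\big[(Q\Gamma Q-P\Gamma P)(Q-P)\big]=2\varepsilon^2\|x\|^2(v,x)(\Gamma v,x)+O(\varepsilon^3)=-26\varepsilon^2+O(\varepsilon^3).$$

The same construction works for every nonscalar $\Gamma$, starting from a vector $v$ that is not an eigenvector.

We ask whether monotonicity can be recovered in another geometry that still gives Hilbert–Schmidt estimates, and for which $\Gamma$. We consider an arbitrary $m$-accretive $A$ and a bounded self-adjoint $\Gamma$ with

$$0<g_0I\le\Gamma\le g_1I. \tag{1.3}$$

Unlike [14], we do not require $\Gamma$ to be Hilbert–Schmidt, since together with (1.3) this would force the dimension to be finite.

Riccati flows are known to be nonexpansive for the affine-invariant Riemannian distance and for Thompson's distance [7, 13]. These distances are finite only between operators that dominate multiples of each other, which is a severe restriction for compact operators. A contraction estimate in the Frobenius norm for scalar $\Gamma$ is given in [9, Proposition 5.3]. Covariance-weighted Wasserstein distances were recently used for the mean-field ensemble Kalman filter in [10].

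The usual perturbation bounds for (1.1) involve the inverse of the closed-loop Lyapunov operator, or another measure of closed-loop stability. We refer to [12, 18] and, in discrete time, to [16]. Such bounds give no information when the closed loop is not exponentially stable, for instance when $A$ is skew-adjoint and $P$ is compact on an infinite-dimensional space.

Bounds without a stability margin are classical in the case $A=0$, $\Gamma=I$, where $P=|C|$. Araki and Yamagami [2] proved that $C\mapsto|C|$ is Lipschitz in the Hilbert–Schmidt norm, with best constant $\sqrt2$. Davies [8] proved that it is Lipschitz in the Schatten $p$-norm for $1<p<\infty$, and Kato [11] that it is not Lipschitz in the operator norm. We know of no earlier extension of the two positive results to (1.1) with a general accretive $A$.

The paper is organized as follows. Theorem 2.2 shows that (1.2) is nonexpansive for the Bures–Wasserstein distance when $g_1\le3g_0$, with a dissipation term in the Hilbert–Schmidt norm. Corollary 2.3 deduces a Lipschitz estimate for (1.1) when $g_1<3g_0$, which contains the Araki–Yamagami inequality with its sharp constant. Theorem 3.1 shows that the ratio $3$ and the dissipation constant are optimal whenever $g_0,g_1$ belong to the essential spectrum of $\Gamma$. Theorem 4.1 treats the Schatten classes and shows that the Lipschitz estimate itself fails for large $g_1/g_0$. We do not determine the exact ratio at which this happens; for the Hilbert–Schmidt norm it lies between $3$ and $14$. Section 5 contains an example.

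### 1.1 Preliminaries

All Hilbert spaces are complex and separable. Throughout, $A$ is a linear $m$-accretive operator in $H$, so that $e^{-tA}$ is a contraction semigroup, and $C,\widetilde C\in L(H,H_1)$. We denote by $\Sigma^+$ the cone of bounded nonnegative self-adjoint operators on $H$. Equation (1.1) is understood as an identity of forms on $D(A)$. The Schatten norm $\|\cdot\|_p$ may take the value $+\infty$, and it is lower semicontinuous for weak operator convergence.

For $\Gamma\in\Sigma^+$, consider the control system $y'+Ay=\Gamma^{1/2}u$, $y(0)=x$. We use the following standard facts (see [4], Part IV, Chapter 1, and Part V, Chapter 1).

(a) For $P_0\in\Sigma^+$, equation (1.2) has a unique mild solution $\Phi_t(P_0)\in\Sigma^+$, and
$$(\Phi_t(P_0)x,x)=\min_u\Big\{\int_0^t(\|Cy\|^2+\|u\|^2)\,ds+(P_0y(t),y(t))\Big\}.$$
In particular, $\Phi_t$ preserves order. The solutions of (1.1) in $\Sigma^+$ are the stationary solutions of (1.2).

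(b) Suppose that for each $x$ some control makes $\int_0^\infty(\|Cy\|^2+\|u\|^2)\,ds$ finite. Then $\Phi_t(0)$ increases to a solution $P$ of (1.1), and this cost has the minimum $(Px,x)$.

(c) Let $A_n$ be $m$-accretive, with $e^{-tA_n}\to e^{-tA}$ and $e^{-tA_n^*}\to e^{-tA^*}$ strongly, locally uniformly in $t$. If $\Gamma_n\to\Gamma$, $C_n^*C_n\to C^*C$ and $P_{0,n}\to P_0$ strongly in $\Sigma^+$, then the corresponding solutions of (1.2) converge strongly for each $t$.

We reduce to matrices in the following way. By compressing the Yosida approximations of $A$ and taking a diagonal sequence, we obtain finite-rank orthogonal projections $\Pi_n\uparrow I$ and accretive operators $A_n=\Pi_nA_n\Pi_n$ that converge to $A$ as in (c). We use the data

$$A_n,\qquad \Gamma_n=\Pi_n\Gamma\Pi_n,\qquad C_n=\begin{pmatrix}C\Pi_n\\ n^{-1}\Pi_n\end{pmatrix},\qquad P_{0,n}=\Pi_nP_0\Pi_n. \tag{1.4}$$

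They define matrix equations on $\Pi_nH$, on which (1.3) is preserved and $C_n^*C_n>0$. The solutions are extended by zero to $H$.

For positive definite matrices, the Bures–Wasserstein distance is given by

$$d(P,Q)^2=\operatorname{tr}\big[P+Q-2(P^{1/2}QP^{1/2})^{1/2}\big]=\max_{S>0}\ \operatorname{tr}\big[(I-S)P+(I-S^{-1})Q\big]. \tag{1.5}$$

The maximum is attained at the unique $T>0$ with $TPT=Q$ (see [5]). The distance extends continuously to semidefinite matrices. The second formula shows that it does not increase under compression to a subspace.

**Definition 1.1.** For $P,Q\in\Sigma^+$ we set $d(P,Q)=\sup_\Pi d(\Pi P\Pi,\Pi Q\Pi)\in[0,\infty]$, where $\Pi$ runs over the finite-rank orthogonal projections.

Thus $d$ is lower semicontinuous for weak operator convergence. For trace class operators it is the usual distance, namely the quadratic Wasserstein distance between the centered Gaussian measures with covariances $P$ and $Q$.

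The next lemma is of a standard type. Its proof uses the idea of null controllability with vanishing energy [17].

**Lemma 1.2.** *Under (1.3), equation (1.1) has a unique solution $P\in\Sigma^+$, and $\|P\|\le g_0^{-1/2}\|C\|$. For every $P_0\in\Sigma^+$ we have $\Phi_t(P_0)\to P$ weakly as $t\to\infty$. The solutions $P_n$ of the algebraic equations with data (1.4) converge weakly to $P$.*

**Proof.** For $m>0$, the feedback $u=-m\Gamma^{-1/2}y$ has cost at most $(\|C\|^2+m^2/g_0)\|x\|^2/(2m)$. By (b) we get a solution $P$, and optimizing in $m$ gives the bound.

Let $(y,u)$ be optimal on $(0,\infty)$. Since $u\in L^2$, we have
$$\|y(s)\|\le\|x\|+\sqrt{g_1}\int_0^s\|u\|=o(\sqrt s).$$
On $(0,t)$, the control $(1-s/t)u(s)-t^{-1}\Gamma^{-1/2}y(s)$ produces the state $(1-s/t)y(s)$, which vanishes at $s=t$. As $t^{-2}\int_0^t\|y\|^2\to0$, property (a) gives
$$\limsup_{t\to\infty}(\Phi_t(P_0)x,x)\le(Px,x).$$
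Also $\Phi_t(P_0)\ge\Phi_t(0)\uparrow P$. Hence $\Phi_t(P_0)\to P$ weakly, which implies uniqueness.

Finally, let $m=\sup_n\|P_n\|<\infty$ and let $\Phi^n$ be the flow with data (1.4). Then $\Phi_t^n(0)\le P_n\le\Phi^n_t(m\Pi_n)$. We let $n\to\infty$, using (c), and then $t\to\infty$. $\square$

## 2 The monotone case

We set $\mu=(3g_0-g_1)/4$. For matrices $\Gamma=\Gamma^*$ and $W$ we define
$$q_\Gamma(W)=\operatorname{tr}\big[\Gamma\,(WW^*+W^2+W^{*2})\big].$$

**Lemma 2.1.** *If the matrix $\Gamma$ satisfies (1.3), then for every $W$,*
$$q_\Gamma(W)\ge\mu\|W+W^*\|_2^2+g_1\operatorname{Re}\operatorname{tr}W^2. \tag{2.1}$$

**Proof.** We may assume that $\Gamma=\operatorname{diag}(\gamma_i)$. Put $h=(g_1-g_0)/2$ and $a_i=\gamma_i-2\mu$, so that $h\le a_i\le3h$. The difference between the two sides of (2.1) is
$$\sum_{i,j}a_i|w_{ij}|^2+\sum_{i,j}(a_i+a_j-3h)\operatorname{Re}(w_{ij}w_{ji}).$$
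It is nonnegative, because $|a_i+a_j-3h|\le\min(a_i,a_j)$ and $2|w_{ij}w_{ji}|\le|w_{ij}|^2+|w_{ji}|^2$. $\square$

**Theorem 2.2.** *Assume (1.3) with $g_1\le3g_0$. Let $P(t)$ and $Q(t)$ solve (1.2) with the same $A$ and $\Gamma$, with observation operators $C$ and $\widetilde C$, and with initial data $P_0,Q_0\in\Sigma^+$. Then, for all $t>0$,*
$$d(P(t),Q(t))^2+\frac{3g_0-g_1}{4}\int_0^t\|P(s)-Q(s)\|_2^2\,ds\le d(P_0,Q_0)^2+t\,\|C-\widetilde C\|_2^2, \tag{2.2}$$
*where the integral term is omitted if $g_1=3g_0$. In particular, each $\Phi_t$ is nonexpansive for $d$.*

**Proof.** We first derive an identity for matrices, then estimate it, and finally pass to the limit. As is usual in optimal transport [1], the nonlinear term is differentiated along the geodesic from $P$ to $Q$.

**Step 1.** Let $H$ be finite-dimensional and $P_0,Q_0>0$. By (a), $P=P(t)$ and $Q=Q(t)$ remain positive definite. Let $T>0$ satisfy $TPT=Q$. By (1.5), the smooth function $d^2$ majorizes the linear function corresponding to $S=T$ and equals it at $(P,Q)$. Therefore
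$$\frac{d}{dt}d(P,Q)^2=\operatorname{tr}\big[(I-T)P'+(I-T^{-1})Q'\big].$$
We insert the two equations. The terms containing $C$ and $\widetilde C$ add up to
$$\|C-\widetilde C\|_2^2-\|CT^{1/2}-\widetilde CT^{-1/2}\|_2^2.$$
For the terms containing $A$ we use
$$(I-T)P+(I-T^{-1})Q=(T-I)P(T-I).$$

For the quadratic terms, define for $0\le s\le1$
$$T_s=I+s(T-I),\qquad R_s=T_sPT_s,\qquad Z_s=(T-I)T_s^{-1},\qquad W_s=R_sZ_s.$$
The matrices $Z_s$ are Hermitian, and $R_0=P$, $R_1=Q$, $Z_0=T-I$, $Z_1=I-T^{-1}$. Moreover, $\partial_sR_s=W_s+W_s^*$ and $\partial_sZ_s=-Z_s^2$. It follows that
$$\partial_s(R_sZ_sR_s)=W_sW_s^*+W_s^2+W_s^{*2},$$
and so
$$\operatorname{tr}\big[(I-T)P\Gamma P+(I-T^{-1})Q\Gamma Q\big]=\operatorname{tr}\big[\Gamma(R_1Z_1R_1-R_0Z_0R_0)\big]=\int_0^1q_\Gamma(W_s)\,ds.$$
We have obtained, without using (1.3), the identity
$$\begin{aligned}\frac{d}{dt}d(P,Q)^2+\int_0^1q_\Gamma(W_s)\,ds={}&\|C-\widetilde C\|_2^2-\|CT^{1/2}-\widetilde CT^{-1/2}\|_2^2\\&-2\operatorname{Re}\operatorname{tr}\big[(T-I)P(T-I)A\big].\end{aligned} \tag{2.3}$$

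**Step 2.** Since $A$ is accretive, the right-hand side of (2.3) is at most $\|C-\widetilde C\|_2^2$. Next,
$$\operatorname{tr}W_s^2=\|R_s^{1/2}Z_sR_s^{1/2}\|_2^2\ge0.$$
As $\mu\ge0$, Lemma 2.1 and the Cauchy–Schwarz inequality give
$$\int_0^1q_\Gamma(W_s)\,ds\ge\mu\int_0^1\|\partial_sR_s\|_2^2\,ds\ge\mu\|P-Q\|_2^2.$$
Integrating in $t$ yields (2.2). By continuity, (2.2) holds for semidefinite initial matrices as well.

**Step 3.** In the general case, we apply Step 2 to the approximations (1.4) of both equations. Their right-hand sides do not exceed that of (2.2). We conclude by (c), the lower semicontinuity of $d$ and $\|\cdot\|_2$, and Fatou's lemma. $\square$

**Corollary 2.3.** *Assume (1.3) with $g_1<3g_0$. The solutions $P,Q\in\Sigma^+$ of (1.1) corresponding to $C,\widetilde C$ satisfy*
$$\|P-Q\|_2\le\frac{2}{\sqrt{3g_0-g_1}}\,\|C-\widetilde C\|_2. \tag{2.4}$$

**Proof.** Take $P_0=Q_0=0$ in (2.2), divide by $t$ and let $t\to\infty$. By Lemma 1.2, $\liminf_{s\to\infty}\|P(s)-Q(s)\|_2\ge\|P-Q\|_2$. $\square$

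Only the difference $C-\widetilde C$ needs to be Hilbert–Schmidt. The choice $\widetilde C=0$ shows that $P$ is Hilbert–Schmidt whenever $C$ is. For $\Gamma=I$ the constant in (2.4) is $\sqrt2$, which by [2] is already optimal for $A=0$.

## 3 The nonmonotone case

We use two limiting procedures, here and in Section 4. Combining geometric diagonal matrices with triangular or Toeplitz ones is a classical source of counterexamples (see [8, 15]).

First, let $P_\varepsilon=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ and let $W$ be strictly upper triangular. The nonzero entries of $P_\varepsilon^sW^*P_\varepsilon^{-s}$ are $\varepsilon^{s(i-j)}\overline{w_{ji}}$ with $i>j$. Hence, as $\varepsilon\to0$,
$$P_\varepsilon^sW^*P_\varepsilon^{-s}\to0\quad(s>0),\qquad P_\varepsilon Z_\varepsilon\to W,\quad\text{where } Z_\varepsilon:=P_\varepsilon^{-1}W+W^*P_\varepsilon^{-1}=Z_\varepsilon^*. \tag{3.1}$$

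Second, let $\mathbb T$ be the unit circle with its normalized measure. For a trigonometric polynomial $\varphi$, let $[\varphi]_n=(\widehat\varphi(j-i))_{i,j\le n}$ be its Toeplitz matrix. If $a\le\varphi\le b$, then $aI\le[\varphi]_n\le bI$. If $w$ is an analytic polynomial with $w(0)=0$, then $[w]_n$ is strictly upper triangular.

The matrix $[\varphi]_n$ differs from the circulant with eigenvalues $\varphi(e^{2\pi ik/n})$ by a matrix whose rank and norm are bounded independently of $n$. Consequently, if $X_n$ is a fixed sum of products of such Toeplitz matrices and $\varphi$ is the same sum of products of their symbols, then
$$n^{-1}\operatorname{tr}X_n\to\int_{\mathbb T}\varphi,\qquad n^{-1/r}\|X_n\|_r\to\|\varphi\|_{L^r(\mathbb T)}\quad(1\le r<\infty). \tag{3.2}$$
We write $H_0^r(\mathbb T)$ for the functions in the Hardy space $H^r(\mathbb T)$ that vanish at the origin.

**Theorem 3.1.** *Let $A$ be $m$-accretive, $C$ bounded and $\Gamma\in\Sigma^+$, and let $a\le b$ belong to the essential spectrum of $\Gamma$. Suppose that, for some $c\ge0$,*
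$$d(\Phi_t(P_0),\Phi_t(Q_0))^2+c\int_0^t\|\Phi_s(P_0)-\Phi_s(Q_0)\|_2^2\,ds\le d(P_0,Q_0)^2 \tag{3.3}$$
*for all $t>0$ and all finite-rank $P_0,Q_0\in\Sigma^+$. Then $c\le(3a-b)/4$.*

*In particular, if (1.3) holds with $g_0,g_1$ in the essential spectrum of $\Gamma$, then the Riccati flow is nonexpansive for $d$ if and only if $g_1\le3g_0$.*

**Proof. Step 1.** We remove $A$ and $C$. The map $P_0\mapsto\lambda^{-1}\Phi_{t/\lambda}(\lambda P_0)$ is the flow with data $A/\lambda$, $\Gamma$, $C/\lambda$. It satisfies (3.3), because $d^2$ is homogeneous of degree one. We let $\lambda\to\infty$. By (c) and lower semicontinuity, (3.3) holds for the equation $P'+P\Gamma P=0$.

For initial data supported in a finite-dimensional subspace, this is the matrix equation in which $\Gamma$ is replaced by its compression $G$ to that subspace. Take there $P_0=P>0$ and $Q_0=(I+\eta Z)P(I+\eta Z)$, with $Z=Z^*$ and $\eta$ small. We differentiate (3.3) at $t=0$ using (2.3), divide by $\eta^2$ and let $\eta\to0$. This gives
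$$q_G(PZ)\ge c\|PZ+ZP\|_2^2\qquad\text{for all }P>0,\ Z=Z^*. \tag{3.4}$$

**Step 2.** We claim that (3.4) holds for every Hermitian matrix $G$ with spectrum in $[a,b]$. On each closed subspace of finite codimension, the closure of the numerical range of $\Gamma$ contains $[a,b]$. We can therefore choose unit vectors $e_1,\dots,e_n$ successively, with $e_j$ orthogonal to $e_i$ and $\Gamma e_i$ for $i<j$, and with $(\Gamma e_j,e_j)$ arbitrarily close to the $j$th eigenvalue of $G$. The claim follows by continuity.

By (3.1), $q_G(W)\ge c\|W+W^*\|_2^2$ for all strictly upper triangular $W$. We take $G=[g]_n$ and $W=[w]_n$, where $a\le g\le b$ and $w$ is an analytic polynomial vanishing at $0$. By (3.2),
$$\int_{\mathbb T}g\,\big(3(\operatorname{Re}w)^2-(\operatorname{Im}w)^2\big)\ge4c\int_{\mathbb T}(\operatorname{Re}w)^2. \tag{3.5}$$
Using Fejér means, we extend (3.5) to all measurable $g:\mathbb T\to[a,b]$ and all $w\in H^2_0(\mathbb T)$.

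**Step 3.** Let $g=b$ on the upper semicircle and $g=a$ on the lower one. For $0<\alpha<1/2$ put
$$v_\alpha(z)=e^{i\pi/4}\Big(\frac{1+z}{1-z}\Big)^\alpha,\qquad w_\alpha=v_\alpha-e^{i\pi/4}\in H_0^2(\mathbb T).$$
Each semicircle carries half of $\|v_\alpha\|_{L^2}^2$, and this norm tends to infinity as $\alpha\to1/2$. The argument of $v_\alpha$ equals $\pi/4+\pi\alpha/2\to\pi/2$ on the upper semicircle and $\pi/4-\pi\alpha/2\to0$ on the lower one. We take $w=w_\alpha$ in (3.5) and divide by $\|v_\alpha\|_{L^2}^2$. In the limit we obtain $(3a-b)/2\ge2c$.

The last assertion follows from the case $c=0$ and Theorem 2.2. $\square$

## 4 Lipschitz dependence in Schatten classes

For $\kappa\ge1$, let $L_p(\kappa)\in[0,\infty]$ be the least constant such that the nonnegative solutions of (1.1) satisfy
$$\|P-Q\|_p\le L_p(\kappa)\|C-\widetilde C\|_p$$
for all spaces, all $m$-accretive $A$, all $\Gamma$ with $I\le\Gamma\le\kappa I$, and all $C,\widetilde C$. The substitution $(P,\Gamma,C)\mapsto(g_0P,\Gamma/g_0,\sqrt{g_0}\,C)$ shows that the best constant under (1.3) is $g_0^{-1/2}L_p(g_1/g_0)$. By Corollary 2.3, $L_2(\kappa)\le2/\sqrt{3-\kappa}$ for $\kappa<3$.

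**Theorem 4.1.**

(i) *If $2\le p<\infty$ and $\kappa<1+1/p$, then $L_p(\kappa)\le\dfrac{2p}{1-p(\kappa-1)}$.*

(ii) *If $1\le p<2$ or $p=\infty$, then $L_p(1)=\infty$.*

(iii) *Let $2\le p<\infty$. If $\kappa\ge14$, or if $\kappa\,(1-\sin(\pi/p))>1$, then $L_p(\kappa)=\infty$. This remains true if $A$ is restricted to positive definite Hermitian matrices.*

**Proof.** Step 1 linearizes the equation, Steps 2 and 3 prove (i) and (ii), and Steps 4–6 prove (iii).

**Step 1.** Let $H$ be finite-dimensional and $C^*C>0$. Then $P>0$, since $Px=0$ implies $Cx=0$ by (1.1). The matrix $M=A+\Gamma P$ satisfies $M^*P+PM=C^*C+P\Gamma P>0$, so its spectrum lies in the open right half-plane. By the implicit function theorem and uniqueness, $P$ is a smooth function of $C$. Its derivative $X$ in a direction $\dot C$ solves
$$M^*X+XM=C^*\dot C+\dot C^*C. \tag{4.1}$$

**Step 2.** To prove (i), it suffices to bound $\|X\|_p/\|\dot C\|_p$ by the stated constant. Indeed, we then integrate along the segment joining the approximations (1.4) of $C$ and $\widetilde C$, and apply Lemma 1.2. Put
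$$M_0=A+\tfrac{1+\kappa}{2}P,\qquad E=\Gamma-\tfrac{1+\kappa}2I,\qquad K=\begin{pmatrix}C\\P\end{pmatrix}.$$
Then $\|E\|\le(\kappa-1)/2$ and
$$M_0+M_0^*\ge2P,\qquad M_0^*P+PM_0=C^*C+P\big((1+\kappa)I-\Gamma\big)P\ge K^*K. \tag{4.2}$$
For $D:H\to H_1\oplus H$, the solution of $M_0^*U+UM_0=K^*D$ is
$$U=\mathcal TD:=\int_0^\infty e^{-tM_0^*}K^*De^{-tM_0}\,dt.$$
Let $t_p$ and $s_p$ be the norms, with respect to $\|\cdot\|_p$, of $\mathcal T$ and of the real-linear map $\mathcal SD=\mathcal TD+(\mathcal TD)^*$. Clearly $s_p\le2t_p$. We show that $t_p\le p$.

We begin with $p=2$. Given $Y=Y^*$, let $Z=Z^*$ solve $M_0Z+ZM_0^*=Y$, and put $W=PZ$, so that $\operatorname{tr}W^2\ge0$. By (4.2),
$$\begin{aligned}\operatorname{tr}[(W+W^*)Y]&=\operatorname{tr}[ZPZ(M_0+M_0^*)]+\operatorname{tr}[Z^2(M_0^*P+PM_0)]\\&\ge2\operatorname{tr}W^2+\|KZ\|_2^2=:\ell^2.\end{aligned}$$
Also $\|W+W^*\|_2^2=2\|W\|_2^2+2\operatorname{tr}W^2\le2\ell^2$. Hence $\|KZ\|_2\le\ell\le\sqrt2\|Y\|_2$. Since $\operatorname{tr}(Y\,\mathcal SD)=2\operatorname{Re}\operatorname{tr}[(KZ)^*D]$, we get $s_2\le2\sqrt2$. The identity $4\|\mathcal TD\|_2^2=\|\mathcal SD\|_2^2+\|\mathcal S(iD)\|_2^2$ then gives $t_2\le2$.

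Next we adapt Cotlar's doubling argument for the Hilbert transform. For $U=\mathcal TD$ we have
$$M_0^*UU^*+UU^*M_0=K^*DU^*+UD^*K-U(M_0+M_0^*)U^*.$$
Therefore $0\le UU^*\le\mathcal S(DU^*)$. Hölder's inequality gives $\|U\|_{2r}^2\le s_r\|D\|_{2r}\|U\|_{2r}$, that is, $t_{2r}\le s_r\le 2t_r$.

Starting from $t_2\le2$ and $t_4\le s_2\le2\sqrt2$, we find $t_r\le r$ and $t_{2r}\le\sqrt2\,r$ for $r=2,4,8,\dots$. Any $p\geq2$ can be written as $p=r/(1-\vartheta/2)$ with such an $r$ and $0\le\vartheta\le1$. Complex interpolation gives $t_p\le2^{\vartheta/2}r\le p$.

Finally, (4.1) says that $X=\mathcal SD$ with $D=\begin{pmatrix}\dot C\\-EX\end{pmatrix}$. Thus
$$\|X\|_p\le2p\|\dot C\|_p+p(\kappa-1)\|X\|_p,$$
which proves (i).

**Step 3.** The case $p=\infty$ of (ii) is Kato's result [11], with $A=0$. For $p<2$, take $\Gamma=I$, $A=i\tau\operatorname{diag}(1,\dots,n)$, $C=n^{-1/2}(1,\dots,1)$ and $\widetilde C=0$. Equation (1.1) reads
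$$i\tau(k-j)P_{jk}+(P^2)_{jk}=1/n,$$
and $\|P\|\le1$. As $\tau\to\infty$, the off-diagonal entries of $P$ tend to zero, and hence $P\to n^{-1/2}I$. Since $\|C\|_p=1$, we get $L_p(1)\ge n^{1/p-1/2}$ for every $n$.

**Step 4.** Let $2\le p<\infty$ and $p'=p/(p-1)$. Suppose that the Lipschitz estimate holds, with a finite constant $L$, for all positive definite matrices $A$. Let $g:\mathbb T\to[1,\kappa]$ be measurable and let $f\in H^\infty(\mathbb T)$, with
$$f(0)>0,\qquad g+2\operatorname{Re}f\ge\eta>0\ \text{ on }\mathbb T. \tag{4.3}$$
We claim that
$$\sqrt\eta\,\|w\|_{L^{p'}}\le L\,\big\|\operatorname{Re}\big((g+f)w\big)\big\|_{L^{p'}}\qquad\text{for all }w\in H_0^{p'}(\mathbb T). \tag{4.4}$$

Fejér means preserve the hypotheses, so we may assume that $g,f,w$ are trigonometric polynomials. Write $[f]_n=f(0)I+N$ with $N$ strictly upper triangular, and set
$$\Gamma=[g]_n,\qquad P=P_\varepsilon,\qquad A=f(0)P+NP+PN^*.$$
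By (3.1), as $\varepsilon\to0$ we have $P^{-1/2}AP^{-1/2}\to f(0)I$, $AP^{-1}\to[f]_n$, and
$$V_\varepsilon:=AP^{-1}+P^{-1}A+\Gamma\to[g+2\operatorname{Re}f]_n\ge\eta I.$$
So for small $\varepsilon$ the matrix $A$ is positive definite, and $P$ solves (1.1) with the invertible matrix $C=V_\varepsilon^{1/2}P$.

We multiply (4.1) by a Hermitian $Z$, take the trace and use $\|X\|_p\le L\|\dot C\|_p$. As $\dot C$ is arbitrary, we obtain
$$2\|CZ\|_{p'}\le L\|MZ+ZM^*\|_{p'}.$$
Choose $Z=Z_\varepsilon$ from (3.1), with $W=[w]_n$. Then $CZ\to[g+2\operatorname{Re}f]_n^{1/2}W$ and $MZ\to[g+f]_nW$. Hence
$$2\sqrt\eta\,\|W\|_{p'}\le L\big\|[g+f]_nW+W^*[g+f]_n^*\big\|_{p'},$$
and (4.4) follows from (3.2).

**Step 5.** We give a criterion for the failure of (4.4). It is modeled on the behavior of Toeplitz operators at a jump of the symbol [6], but we allow the symbol to oscillate near the jump.

Call a triple $(\nu,b,b_0)$ *admissible* if $\nu$ is holomorphic near the closed unit disc, $b:\mathbb T\to[1,\kappa]$ is smooth, $b_0\in[1,\kappa]$, and
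$$b+2\operatorname{Re}\nu>0\ \text{ on }\mathbb T,\qquad b_0+2\operatorname{Re}\nu(0)>0.$$
With arguments taken in $(-\pi/2,\pi/2)$, put
$$J=\int_{\mathbb T}\arg(b+\nu)-\arg(b_0+\nu(0)).$$
We show that an admissible triple with $J>\pi/p$ contradicts (4.4).

Moving $b$ and $b_0$ linearly to the constant $\kappa$ preserves admissibility. At the end of this deformation $J=0$, by the mean value property. We may therefore assume that $J=\pi/p$.

Choose $\rho=e^{-k\pi}$, $k>0$, so small that $b_0+2\operatorname{Re}\nu(\theta)>0$ for $|\theta|\le\rho$, and extend $b$ by the value $b_0$ to the circle $|\theta|=\rho$. The function $\arg(b+\nu)$ is smooth on the boundary of the annulus $\rho<|\theta|<1$. Its mean on the outer circle exceeds its mean on the inner one by $\pi/p$. Solving the Dirichlet problem by Fourier series, we find a function $h$, holomorphic in the annulus and continuous on its closure, such that on both circles
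$$\arg(b+\nu)(\theta)=\operatorname{Re}h(\theta)+\frac{\log|\theta|}{kp}. \tag{4.5}$$

For $z$ in the unit disc, put
$$\zeta=i\,\frac{1-z}{1+z},\qquad\theta=\zeta^{ik},\qquad 0<\arg\zeta<\pi.$$
Then $\log|\theta|=-k\arg\zeta$. Thus $\theta$ maps the disc into the annulus, and the two open semicircles to its two boundary circles. Define
$$g=b\circ\theta,\qquad f=\nu\circ\theta+\psi,$$
where $\psi$ is a Möbius map of the unit disc onto a bounded disc in the right half-plane, tangent to the imaginary axis at $\psi(1)=0$. The value $\psi(0)$ can be any number with positive real part, and we choose it so that $f(0)>0$. Then (4.3) holds for some $\eta>0$.

For $0<\sigma<1/p'$, let
$$w_\sigma(z)=iz\,e^{-ih(\theta)}\zeta^{\sigma-1/p'}\in H_0^{p'}(\mathbb T).$$
As $\sigma\to0$, we have $\|w_\sigma\|_{L^{p'}}\to\infty$, while $\|(1-z)w_\sigma\|_{L^{p'}}$ stays bounded. By (4.5), the argument of $(g+\nu\circ\theta)w_\sigma/z$ on $\mathbb T$ is $\pi/2+(\sigma-1)\arg\zeta$, where $\arg\zeta\in\{0,\pi\}$. Since $|\psi(z)|\le c|1-z|$, it follows that
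$$\big|\operatorname{Re}\big((g+f)w_\sigma\big)\big|\le c'\,(\sigma+|1-z|)\,|w_\sigma|,$$
with $c'$ independent of $\sigma$. This contradicts (4.4) as $\sigma\to0$.

**Step 6.** It remains to find the triples. For $t>0$ let
$$\omega(t)=\arg\big(\tfrac12+it\big)-\arg\big(\kappa-\tfrac12+it\big)=\arctan\frac{(\kappa-1)t}{t^2+(2\kappa-1)/4}.$$
The maximum of $\omega$ is $\arcsin(1-1/\kappa)$. The constant triple $\nu=-\frac12+\delta+it$, $b=1$, $b_0=\kappa$ is admissible for $\delta>0$, and $J\to\omega(t)$ as $\delta\to0$. This proves (iii) when $1-1/\kappa>\sin(\pi/p)$.

For the other case it suffices to take $\kappa=14$ and to obtain $J>\pi/2$. With $\xi=\pi\zeta/2$, define in the unit disc
$$m(z)=-7+i-\frac{13i}{2\pi}\,(1+\xi+\log\xi).$$
Then $\operatorname{Re}m=-7+\frac{13}{2\pi}(\operatorname{Im}\xi+\arg\xi)>-7$, and
$$m(0)=-\tfrac12-it_0,\qquad t_0=\tfrac{13}{2\pi}\big(1+\log\tfrac\pi2\big)-1=2.003\ldots$$
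Consider the arc of $\mathbb T$ on which $\xi=-s$ with $1/40\le s\le27/5$. Its measure is
$$\frac1\pi\Big(\arctan\frac{54}{5\pi}-\arctan\frac1{20\pi}\Big)=0.404\ldots$$
On this arc $m=-\frac12+i\big(1+\frac{13}{2\pi}(s-1-\log s)\big)$, and $0\le s-1-\log s<2.72$. Hence $m$ maps the arc into the segment $\Lambda=\{-\frac12+it:1\le t\le27/4\}$.

For small $\delta>0$, choose a smooth $\chi:\mathbb C\to[1+\delta,14]$ that equals $1+\delta$ on $\Lambda$ and equals $14$ outside the open $\delta/2$-neighborhood of $\Lambda$. For $0<r<1$, the triple
$$\nu(z)=m(rz),\qquad b=\chi\circ\nu,\qquad b_0=1+\delta$$
is admissible. By the mean value property,
$$J=\int_{\mathbb T}\big[\arg(b+\nu)-\arg(14+\nu)\big]+\arg(14+m(0))-\arg(b_0+m(0)).$$
The integrand is nonnegative, because $\operatorname{Im}\nu>0$ wherever $b\ne14$. We restrict the integral to the arc, let $r\to1$ and then $\delta\to0$. The supremum of $J$ is therefore at least
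$$0.4\min_{1\le t\le27/4}\omega(t)+\omega(t_0).$$
On $[1,27/4]$ we have $\tan\omega\ge52/31>\tan1$. Moreover,
$$\tan\omega(t_0)>\tan\omega(2)=104/43>1+\sqrt2=\tan(3\pi/8).$$
Since $0.4+3\pi/8>\pi/2$, the proof is complete. $\square$

For $2\le p<\infty$, the critical ratio $\kappa_p=\sup\{\kappa:L_p(\kappa)<\infty\}$ thus satisfies
$$3\le\kappa_2\le14,\qquad 1+\frac1p\le\kappa_p\le\min\Big\{14,\ \frac1{1-\sin(\pi/p)}\Big\}\quad(p>2).$$
The upper bound is $1+\pi/p+O(p^{-2})$ as $p\to\infty$.

The failure in (iii) also occurs for a single equation. Equation (1.1) is invariant under multiplication of $A,C,P$ by the same positive number. Taking a direct sum of rescaled matrix examples, we obtain one bounded $A=A^*\ge0$ and one $\Gamma$ with $I\le\Gamma\le\kappa I$ for which $C\mapsto P$ is not Lipschitz, in the norm $\|\cdot\|_p$, on any neighborhood of $C=0$.

## 5 An example

We consider a variant of the example in [14] that includes the critical Hardy constant and the conservative case. Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain containing $0$. Let $\Omega_0\subset\Omega$ be such that both $\Omega_0$ and $\Omega\setminus\Omega_0$ have positive measure. The system is
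$$y_t+e^{i\alpha}\Big(-\Delta y-\frac{\lambda y}{|x|^2}\Big)=\mathbf 1_{\Omega_0}w+u\ \text{ in }(0,\infty)\times\Omega,\qquad y=0\ \text{ on }(0,\infty)\times\partial\Omega,$$
where $0\le\lambda\le1/4$ and $|\alpha|\le\pi/2$. It is a heat equation for $\alpha=0$ and a Schrödinger equation for $\alpha=\pm\pi/2$.

By Hardy's inequality, $-\Delta-\lambda|x|^{-2}$ is nonnegative on $C_0^\infty(\Omega\setminus\{0\})$. Let $A$ be its Friedrichs extension multiplied by $e^{i\alpha}$, which is $m$-accretive in $H=L^2(\Omega)$. For a performance level $\gamma>1$, the operator $\Gamma$ is the multiplication by $1-\gamma^{-2}\mathbf 1_{\Omega_0}$. Both $g_0=1-\gamma^{-2}$ and $g_1=1$ lie in its essential spectrum. By Theorem 3.1, for every bounded observation operator, the Riccati flow is nonexpansive for $d$ if and only if
$$\gamma\ge\sqrt{3/2}.$$

Now let $\gamma>\sqrt{3/2}$ and $C=(-\Delta)^{-1}$, with Dirichlet conditions. Let $C^{(m)}$ be the truncation of $C$ to the first $m\geq1$ eigenfunctions of $-\Delta$, whose eigenvalues satisfy $\lambda_j\ge c_\Omega j^{2/3}$ by Weyl's law. By Corollary 2.3, the corresponding solutions $P$ and $P^{(m)}$ of (1.1) are Hilbert–Schmidt, and
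$$\|P-P^{(m)}\|_2\le\frac{2\gamma}{\sqrt{2\gamma^2-3}}\Big(\sum_{j>m}\lambda_j^{-2}\Big)^{1/2}\le\frac{2\sqrt3\,\gamma}{c_\Omega\sqrt{2\gamma^2-3}}\;m^{-1/6}.$$
This bound on the error in the feedback operator is uniform in $\lambda$, $\alpha$ and $\Omega_0$. It holds in particular for $\alpha=\pm\pi/2$, where the closed-loop generator is a compact perturbation of a skew-adjoint operator and has no stability margin.
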